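\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\lmo}{lmo}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dn}[1]{\|#1\|_*}
\newcommand{\pn}[1]{\|#1\|}
\newcommand{\tn}[1]{\|#1\|_\tau}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Worst-Case Analysis in Spectral Geometry Is Undecidable:\\
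Task Schedules for Muon and Fixed-Step Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Muon and its multi-objective variants, one wants guarantees that do not
depend on the width of the weight matrices. In Euclidean geometry, the best
dimension-free guarantee of a fixed-step method is the value of a semidefinite
program. We prove that in spectral geometry it cannot be computed, or even
approximated. First, given a finite schedule of task weights, it is undecidable
whether Muon always lowers a designated loss by an absolute constant or can
raise it by that constant. This remains true when the momentum and step size
are constant and the only input is the order of the tasks. Second, given the
coefficients of a spectral steepest-descent method for one objective, it is
undecidable whether the method achieves sufficient decrease on every smooth
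function or diverges geometrically, when repeated, on a smooth convex one. It
follows that no computable width suffices to expose failures, and that every
sound system of certificates misses some convergent method. The proofs use the
undecidability of quantum graph coloring, a consequence of
$\mathrm{MIP}^*=\mathrm{RE}$. We show that polar steps test, through the change
in a single loss, whether the gradients encode such a coloring.
\end{abstract}

\section{Introduction}

A network trained on several tasks receives one gradient per task and must turn
them into a single update. For losses $f_1,\dots,f_K$ of a weight matrix $x$,
geometry-aware methods blend the gradients with weights $w$ in the simplex
$\Delta_K$ and move along
\begin{equation}\label{eq:intro}
\lmo\big(\nabla F(x)w\big)=-UV^\top,
\qquad \nabla F(x)w:=\sum_{i=1}^Kw_i\nabla f_i(x)=U\Sigma V^\top .
\end{equation}
This is the linear minimization oracle of the spectral ball, the direction used
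by Muon \citep{jordan}. \citet{chayti} and \citet{moon} combine it with task
weighting and prove convergence rates.

The analysis of \citet{chayti} uses nothing specific to matrices and holds in
every norm. Their experiments nevertheless favor the spectral oracle, and they
observe that an oracle step can harm an individual task. This raises a basic
question: \emph{what exactly does a given method guarantee in spectral geometry,
uniformly over the width?} The Euclidean version has a complete answer.
Performance estimation \citep{drori,taylor} computes the exact worst case of a
fixed-step method and returns a proof of it. The search for a worst instance can
be confined to dimension linear in the number of steps.

We show that spectral geometry admits no such theory, although the methods we
consider have rational coefficients, no branching, and a given finite horizon.

\begin{itemize}[leftmargin=1.4em,itemsep=1pt]
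\item \textbf{Task conflict is undecidable.}
No algorithm separates the weight schedules under which Muon always improves a
primary task from those under which it can harm that task. Both alternatives
have an absolute margin, and one task per step suffices
(Theorem~\ref{thm:schedule}). The result holds already for affine losses. For
those losses the question is decidable in the Euclidean and sign geometries, and
the worst case over all norms is a linear program (Proposition~\ref{prop:dec}).
\item \textbf{Performance estimation is impossible within any factor.}
We take the standard class of fixed-step methods and replace the Euclidean norm
by the spectral norm. Sufficient decrease on all smooth functions then cannot be
separated from geometric divergence on a smooth convex function
(Theorem~\ref{thm:fixed}). The usual worst-case measures cannot be approximated
within any constant factor (Corollary~\ref{cor:pep}).
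\item \textbf{Bounded widths and certificates do not suffice.}
For every computable function $n(\cdot)$, some $T$-step method converges under
repetition in the Euclidean and sign geometries and at all widths up to $n(T)$,
yet diverges at a larger width. Every sound, enumerable system of convergence
proofs is incomplete (Theorem~\ref{thm:width}).
\end{itemize}

\section{Related work}

\paragraph{Spectral optimizers.} Steepest descent in the spectral norm was
studied by \citet{carlson} and \citet{bernstein}, and \citet{pethick} develop the
normalized oracle form. Sharp rates are known in several settings.
\citet{zhanglin} and \citet{hubler} determine the dependence on dimension under
heavy-tailed noise. \citet{tao} transfer a lower bound from sign descent to Muon
through diagonal matrices. Theorem~\ref{thm:width} shows that, for general
methods, diagonal instances can miss even divergence.

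\paragraph{Performance estimation and undecidability.} \citet{drori} introduced
performance estimation, \citet{taylor} proved its exactness, and \citet{kim} used
it to design faster methods. Undecidability is familiar for stability questions
with an unbounded horizon \citep{blondel}. Here the horizon is part of the input,
and the unbounded quantity is the width. We know of no earlier undecidability
result for the finite-horizon worst case of a first-order method.

\paragraph{The two closest results.} \emph{Culf and Mastel} \citep{culf} prove
that quantum $3$-coloring is undecidable with a constant gap, building on
\citet{ji} and \citet{dong}. We use their theorem as a black box. \emph{Regev and
Vidick} \citep{regev}, in work on dimension reduction, show that near-equalities
between nuclear norms certify projections. They then pass to a normalized trace
by an argument of \citet{connes} and \citet{slofstra}. Our
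Lemmas~\ref{lem:split} and~\ref{lem:compress} are versions of these two steps,
reproved for completeness. A link between the trace class and Connes' embedding
problem goes back to \citet{kirchberg}, and $\mathrm{MIP}^*=\mathrm{RE}$ is known
to make general tracial optimization uncomputable \citep{goldbring}. An optimizer
is far less expressive than a tracial formula: it forms only linear combinations
and polar steps, and is judged by one loss. Our contribution is to carry out the
coloring test under these restrictions and to realize it along a divergent
trajectory of a convex function. For that last step we use convex envelopes of
quadratics, as in the extension formula of \citet{azagra}.

\section{Setup}

\paragraph{Norms and the oracle.} At \emph{width} $n$, the parameter space is
$\R^{n\times n}$ with $\ip XY=\tr(X^\top Y)$, spectral norm $\pn\cdot$ and dual
nuclear norm $\dn\cdot$. We write $\tau(X)=\tr(X)/n$ and
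$\tn X=\tau(X^\top X)^{1/2}$. In any norm pair, let
\[
\lmo(G)\in\argmin_{\pn D\le1}\ip GD,\qquad \sd(G):=\dn G\,\lmo(G).
\]
Then $\ip G{\lmo(G)}=-\dn G$, and $\sd(G)$ is the steepest-descent step. For
$\sd$ we use the usual selections: $-UV^\top$ from the reduced singular value
decomposition, and $\sign(0)=0$ in the sign geometry $(\ell_\infty,\ell_1)$.
Hence $\sd(\mu G)=\mu\sd(G)$ for every real $\mu$. The results on $\lmo$ steps
hold for every selection.

\paragraph{Task schedules.} A \emph{schedule} is a finite sequence
$\mathbf w=(w_0,\dots,w_{T-1})$ of rational points of $\Delta_K$. For a rational
$\alpha\in(0,1]$, Muon starts from $\mathcal M_{-1}=0$ and runs
\begin{equation}\label{eq:muon}
\mathcal M_t=(1-\alpha)\mathcal M_{t-1}+\alpha\,\nabla F(x_t)w_t,
\qquad x_{t+1}=x_t+\tfrac1T\lmo(\mathcal M_t).
\end{equation}
The step size $1/T$ fixes the unit of length. The case $\alpha=1$ is
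\eqref{eq:intro}.

\paragraph{Fixed-step methods.} A \emph{fixed-step method} for one objective $f$
is a rational triangular array $h=(h_{ts})_{0\le s\le t<T}$. It runs
\begin{equation}\label{eq:fixed}
x_{t+1}=x_t+\frac1L\,\sd\Big(\sum_{s\le t}h_{ts}\nabla f(x_s)\Big).
\end{equation}
In Euclidean geometry $\sd(G)=-G$, so this is the class of \citet{drori}. Running
$h$ a total of $J$ times, each from the previous endpoint, is again a fixed-step
method. We denote it by $h^J$.

\paragraph{Assumptions.}
\begin{assumption}[Smoothness]\label{as:smooth}
Every loss $f$ is $L$-smooth: $\dn{\nabla f(x)-\nabla f(y)}\le L\pn{x-y}$.
\end{assumption}
\begin{assumption}[Primary task; schedules only]\label{as:primary}
$\dn{\nabla f_i(x_0)}\le\dn{\nabla f_1(x_0)}=1$ for all $i$.
\end{assumption}
Assumption~\ref{as:smooth} gives the descent inequality
$f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\frac L2\pn{y-x}^2$.
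Assumption~\ref{as:primary} stops the other tasks from overriding the primary one
by scale alone.

\begin{definition}[Worst cases]
The \emph{harm} $H_L(\mathbf w)$ is the supremum of $f_1(x_T)-f_1(x_0)$ along
\eqref{eq:muon}, over all widths, oracle selections, and losses satisfying
Assumptions~\ref{as:smooth}--\ref{as:primary}. For a fixed-step method, set
\[
\mathcal W_{\rm grad}(h):=\sup\frac{\min_{t\le T}\dn{\nabla f(x_t)}^2}{L\,(f(x_0)-f(x_\star))},
\qquad
\mathcal W_{\rm val}(h):=\sup\frac{f(x_T)-f(x_\star)}{L\pn{x_0-x_\star}^2}.
\]
These suprema range over all widths, convex $L$-smooth $f$ with a minimizer
$x_\star$, and nonoptimal $x_0$.
\end{definition}

The Euclidean versions of $\mathcal W_{\rm grad}$ and $\mathcal W_{\rm val}$ are
values of semidefinite programs \citep{taylor}. For the harm,
Table~\ref{tab:status} compares the geometries (proof in Appendix~\ref{app:dec}).

\begin{proposition}[Decidable geometries]\label{prop:dec}
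In the definition of $H_0$, replace the spectral norms by all Euclidean norms, by
all $\ell_\infty$ norms, or by all finite-dimensional norms. In each case it is
decidable whether $H_0(\mathbf w)$ is at most a given rational number. In the last
case $H_0(\mathbf w)$ is the value of a linear program with $K(T+1)$ variables.
\end{proposition}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Geometry} & \textbf{Dimension that suffices} & \textbf{Is $H_0(\mathbf w)\le0$?}\\
\midrule
Euclidean & $K+T$ & decidable\\
sign & $3^{K+T}$ & decidable\\
all norms & $T+1$ & linear program\\
spectral & no computable bound & undecidable, with a constant gap\\
\bottomrule
\end{tabular}
\caption{Worst-case harm of a $T$-step schedule on $K$ affine losses.}
\label{tab:status}
\end{table}

\paragraph{Quantum colorings.} An \emph{edge list} $E$ is a nonempty finite
multiset of ordered pairs $(u,v)$ with $u\ne v$, invariant under reversal. Let $V$
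be its set of endpoints. A \emph{quantum coloring} assigns to each $v\in V$ three
orthogonal projections $P_{v,1},P_{v,2},P_{v,3}$ that sum to the identity on a
common space $\mathbb C^n$. Its error is
\[
\err(P):=\frac1{|E|}\sum_{(u,v)\in E}\ \sum_{a=1}^3\tau(P_{u,a}P_{v,a}).
\]
For $n=1$ this is the fraction of monochromatic edges.

\begin{theorem}[\citealp{culf}]\label{thm:cm}
There are a constant $\chi>0$ and an algorithm that maps a Turing machine to an
edge list, with the following property. If the machine halts, then
$\inf_P\err(P)=0$. Otherwise $\err(P)\ge\chi$ for every quantum coloring $P$, in
every finite dimension.
\end{theorem}

This is the $3$-coloring case of their Theorem~4.14, in the form given by its
corollary for the assignment algebra. Their instances come with an edge sampler.
We expand the sampler into a list and add the reversed edges, which leaves
$\err$ unchanged.

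\section{Testing colorings with oracle steps}

Fix an edge list and put $k=3|V|$. In any dual norm, call $(\rho,Z)$
\emph{admissible} if $\dn\rho=1$ and $Z=(Z_i)_{i\in V\times[3]}$ satisfies
$\dn{Z_i}\le1/3$. For $S\subseteq V\times[3]$, let
\[
Z_S:=\sum_{i\in S}Z_i,\qquad N_S(r):=\dn{r\rho-Z_S}.
\]
Each edge $e=(u,v)$ has a family $\mathcal T_e$ of seven \emph{tests}: the sets
$\{(u,a)\}$ and $\{(u,a),(v,a)\}$ for $a\in[3]$, and the set $\{u\}\times[3]$. Put
$r_S=1/2$ if $|S|\le2$, and $r_S=0$ if $|S|=3$. For $q\in\{1,2\}$, the
\emph{score} is
\begin{equation}\label{eq:score}
\Psi_q(\rho,Z):=\frac1{|E|}\sum_{e\in E}\ \sum_{S\in\mathcal T_e}
\frac{N_S(r_S)^q-N_S(1)^q}{q},
\qquad \Psi_1^\star:=1,\quad\Psi_2^\star:=\frac5{12}.
\end{equation}
The intended maximizer is $\rho=I/n$, $Z_i=P_i/n$. The singletons check that each
$P_i$ is a projection. The pairs check orthogonality across an edge, and the
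triple checks that the three colors exhaust the space. We use $q=1$ for $\lmo$
steps and $q=2$ for $\sd$ steps.

The next three lemmas are proved in Appendix~\ref{app:score}. The first two tie
the score to colorings, and the third ties it to oracle steps.

\begin{lemma}[Colorings give high scores]\label{lem:complete}
Suppose $\inf_P\err(P)=0$, and let $\zeta>0$. Then there is a quantum coloring by
real matrices with $\tau(P_i)=1/3$ for all $i$ and
$\Psi_q(I/n,P/n)\ge\Psi_q^\star-\zeta$ for $q=1,2$.
\end{lemma}

\begin{lemma}[High scores give colorings]\label{lem:rigid}
There are absolute constants $C,b>0$ with the following property. If admissible
matrices of any width satisfy $\Psi_q(\rho,Z)\ge\Psi_q^\star-\zeta$ for some
$q\in\{1,2\}$ and $\zeta\in(0,1]$, then some quantum coloring has error at most
$C\zeta^b$.
\end{lemma}

Fix an absolute constant $\delta\le1/2$ such that $1/\delta$ is an integer and
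$C\delta^b<\chi$. Call $E$ \emph{frustrated} in a normed space if
$\Psi_q\le\Psi_q^\star-\delta$ for $q=1,2$ and all admissible $(\rho,Z)$ in its
dual. By Lemma~\ref{lem:rigid}, the edge list of a non-halting machine is
frustrated at every width.

Each summand of \eqref{eq:score} is, up to sign, the integral of a derivative
that the oracle supplies. To discretize these integrals, set
\[
m:=1200/\delta,\qquad \xi:=\delta/(300m).
\]
Form a list $\mathcal L_q$ of pairs $(r,S)$ as follows. For each $e\in E$, include
$(r,S)$ for all $S\in\mathcal T_e$ and all
$r\in\{r_S+\frac1m,r_S+\frac2m,\dots,1\}$. For each $e\in E$, also include
$(\Psi_q^\star-\delta/2)m$ copies of $(1,\emptyset)$. Then
$4m|E|\le|\mathcal L_q|\le5m|E|$.

\begin{lemma}[Oracle steps read the score]\label{lem:read}
In any norm pair, let $(\rho,Z)$ be admissible. For each entry $(r,S)$ of
$\mathcal L_q$, choose $D$ with $\pn D\le1$ and
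$\ip{r\rho-Z_S}{D}\le-N_S(r)+\xi$. Then
$W:=\frac1{m|E|}\sum_{\mathcal L_q}N_S(r)^{q-1}D$ satisfies
\[
\pn W\le10,\qquad
\Big|\ip\rho W-\Big(\Psi_q(\rho,Z)-\Psi_q^\star+\frac\delta2\Big)\Big|\le\frac\delta{10}.
\]
In particular, $\ip\rho W\le-0.4\,\delta$ if $E$ is frustrated, and
$\ip\rho W\ge0.3\,\delta$ if $\Psi_q(\rho,Z)\ge\Psi_q^\star-\delta/10$.
\end{lemma}

\subsection{Task schedules for Muon}

Let $\rho$ be the primary gradient, and add one task with gradient $-3Z_i$ for
each $i\in V\times[3]$. Each $r\rho-Z_S$ in the list is then a positive multiple
of a blend of at most four tasks. The schedule holds each blend long enough for
the momentum buffer to settle.

\begin{theorem}[Task conflict is undecidable]\label{thm:schedule}
There are absolute constants $c_1,L_0,\alpha_0>0$ and an algorithm that maps a
Turing machine and a rational $\alpha\in(0,1]$ to a schedule. For every
$L\in[0,L_0]$ and every oracle selection, the run \eqref{eq:muon} behaves as
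follows.
\begin{enumerate}[label=(\roman*),leftmargin=1.8em,itemsep=1pt]
\item \textbf{Descent.} If the machine does not halt, then
$f_1(x_T)\le f_1(x_0)-c_1$ at every width, for all losses satisfying
Assumptions~\ref{as:smooth}--\ref{as:primary}.
\item \textbf{Harm.} If it halts, then $f_1(x_T)\ge f_1(x_0)+c_1$ at some width,
for some convex losses satisfying these assumptions. When $L>0$, the losses can
be taken bounded below.
\end{enumerate}
If $\alpha\le\alpha_0$, every $w_t$ can be taken to be a vertex of $\Delta_K$.
\end{theorem}

Thus no algorithm separates $H_L(\mathbf w)\le-c_1$ from
$H_L(\mathbf w)\ge c_1$. With vertex weights, \eqref{eq:muon} is ordinary Muon
with constant momentum and step size, processing one task at a time. The Turing
machine is encoded entirely in the order of the tasks.

\subsection{Fixed-step methods on a single objective}

With one objective, finite differences of the gradient take the place of the
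auxiliary tasks. Smoothness supplies the bound $\dn{Z_i}\le1/3$. Identify
$V\times[3]$ with $[k]$, and set
\begin{equation}\label{eq:constants}
\gamma=\frac\delta{250},\quad \epsilon=\frac\delta{480},\quad
\kappa=\frac\epsilon8,\quad R=1+\frac{40}{\kappa\delta},\quad
\eta=\frac{\gamma\delta}{4(k+1)},\quad \ell=\frac{\kappa\eta^2}{64R}.
\end{equation}
Only $\eta$ and $\ell$ depend on the edge list. Algorithm~\ref{alg:main} has the
form \eqref{eq:fixed} with $T=2k+1+|\mathcal L_2|$, because every move in line~3
is $\sd(\mu g)$ for a fixed rational $\mu$.

\begin{algorithm}[t]
\caption{The fixed-step method $h_E$ of an edge list (written for $L=1$)}
\label{alg:main}
\begin{algorithmic}[1]
\State $g\gets\nabla f(x_0)$
\State $y_i\gets x_0-i\eta\,\sd(g)$ and $y_i'\gets y_i-\ell\,\sd(g)$ for $i\in[k]$
\State visit $y_1,y_1',\dots,y_k,y_k'$, then return to $x=x_0$
\State $Y_i\gets\big(\nabla f(y_i')-\nabla f(y_i)\big)/(3\ell)$ for $i\in[k]$
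\For{$(r,S)$ in $\mathcal L_2$}
  \State $x\gets x+\sd\Big(\frac{\gamma}{m|E|}\big(rg-\sum_{i\in S}Y_i\big)\Big)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sufficient decrease versus divergence]\label{thm:fixed}
There are an absolute constant $c_2>0$ and an algorithm that maps a Turing
machine to a fixed-step method $h$. For every $L>0$, the method behaves as
follows.
\begin{enumerate}[label=(\roman*),leftmargin=1.8em,itemsep=1pt]
\item \textbf{Sufficient decrease.} If the machine does not halt, then at every
width, for every $L$-smooth $f$, convex or not, and every $x_0$,
\begin{equation}\label{eq:decrease}
f(x_T)\le f(x_0)-\frac{c_2}{L}\dn{\nabla f(x_0)}^2 .
\end{equation}
\item \textbf{Divergence.} If it halts, then at some width there are a convex
$L$-smooth $f$ with $\min f=f(0)=0$, a point $x_0$ with $f(x_0)>0$, and
$\lambda\ge1+c_2$ such that, for every $J$, the method $h^J$ ends at
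$\lambda^Jx_0$ and $f(\lambda^Jx_0)=\lambda^{2J}f(x_0)$.
\end{enumerate}
\end{theorem}

Inequality \eqref{eq:decrease} is the usual one-step guarantee of steepest
descent, up to the constant. If $f(x_0)-\inf f\le\Delta$, summing it over $J$ runs
gives $\min_t\dn{\nabla f(x_t)}^2\le L\Delta/(c_2J)$. Repetition therefore drives
the two cases arbitrarily far apart.

\begin{corollary}[No performance estimation]\label{cor:pep}
For every $\varepsilon\in(0,\kappa/2)$, no algorithm separates
$\mathcal W_{\rm grad}(h)\le\varepsilon$ from $\mathcal W_{\rm grad}(h)\ge\kappa/2$.
For every $B\ge1$, no algorithm separates $\mathcal W_{\rm val}(h)\le1/2$ from
$\mathcal W_{\rm val}(h)\ge B$. Both statements remain true if the suprema include
nonconvex functions.
\end{corollary}

The proofs are in Appendices~\ref{app:schedule} and~\ref{app:fixed}.

\section{Width and provability}\label{sec:width}

One might settle for examining a method up to a large width, or for searching
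through increasingly strong certificates. Neither approach is complete. Say that
$h$ \emph{diverges} if it has the property in Theorem~\ref{thm:fixed}(ii).

\begin{theorem}[Limits of testing and certification]\label{thm:width}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=1.8em,itemsep=1pt]
\item \textbf{No computable width.} Let $n(\cdot)$ be a computable function. Some
$T$-step method satisfies \eqref{eq:decrease} in every Euclidean space, in every
$\ell_\infty$ space, and at every width up to $n(T)$, but diverges at a larger
width. The same holds for schedules, with the two alternatives of
Theorem~\ref{thm:schedule}.
\item \textbf{No complete certificates.} Let $\mathcal C$ be a recursively
enumerable set of methods, none of which diverges. Then some method outside
$\mathcal C$ satisfies \eqref{eq:decrease} at every width.
\item \textbf{General-norm analysis is incomplete.} On affine losses, some
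schedule has harm at most $-c_1$ in spectral geometry and positive harm in
another norm.
\end{enumerate}
\end{theorem}

Part (ii) applies to the methods certified by any computable hierarchy of sound
semidefinite relaxations. It also applies to the methods whose non-divergence is
provable in a sound, recursively axiomatized theory. Part (iii) shows that the
spectral norm has guarantees which no argument valid in all norms can deliver.
The proof is in Appendix~\ref{app:width}.

\section{Conclusion}

The width-independent worst case of a first-order method in spectral geometry is
uncomputable. This holds for Muon with a prescribed order of tasks, and for
fixed-step methods on one smooth convex objective. In the second setting, even
convergence at the standard rate cannot be separated from geometric divergence.

These results concern classes of schedules and methods. They do not conflict with
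known rates for particular algorithms, including the adaptive method of
\citet{chayti}. The constants are small, and the widths in
Theorem~\ref{thm:width} are far beyond practice. We also assume the exact polar
factor, so a fixed number of Newton--Schulz iterations is not covered. We leave
open whether the worst case is computable for full-gradient Muon on one objective
with a single momentum buffer.

\subsection*{AI use statement}
This paper, including its proofs, was produced by a language model. The proofs
have not been machine-checked.

\subsection*{Reproducibility statement}
There are no experiments. Apart from elementary analysis, the proofs use three
external results: Theorem~\ref{thm:cm}, the decidability of the first-order
theory of the real field \citep{tarski}, and the inequality of \citet{powers}
stated in Appendix~\ref{app:prelim}.

\appendix

\section{Preliminaries for the proofs}\label{app:prelim}

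All matrices are real unless stated otherwise. We write $|X|=(X^\top X)^{1/2}$
and $[X,Y]=XY-YX$. We use $\dn{XY}\le\|X\|_F\|Y\|_F$ and the Powers--St{\o}rmer
inequality
\[
\|X^{1/2}-Y^{1/2}\|_F^2\le\dn{X-Y}\qquad\text{for }X,Y\succeq0 .
\]

\begin{lemma}[Splitting]\label{lem:split}
Let $\rho=X+Y\succeq0$ have trace one, with $\dn X,\dn Y\le2$. Suppose that
$\dn X+\dn Y\le\min\{1,\dn{Y-X}\}+d$. Then some orthogonal projection $P$
satisfies $\dn{X-P\rho}\le8\sqrt d$ and $\dn{X-\rho P}\le8\sqrt d$.
\end{lemma}

\begin{proof}
Write $X=U|X|$ with $U$ orthogonal. If $Q$ is orthogonal and
$\ip QX\ge\dn X-d$, then
\begin{equation}\label{eq:norming}
\dn{Q^\top X-|X|}\le\big\|(Q^\top U-I)|X|^{1/2}\big\|_F\,\big\||X|^{1/2}\big\|_F
=\sqrt{2\big(\dn X-\ip QX\big)\dn X}\le2\sqrt d .
\end{equation}
The same holds for $Y$. Choose an orthogonal $O$ with $\ip O{Y-X}=\dn{Y-X}$. The
four numbers
\[
\dn X-\ip IX,\qquad \dn Y-\ip IY,\qquad \dn X+\ip OX,\qquad \dn Y-\ip OY
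\]
are nonnegative. The first two sum to at most $d$, and so do the last two. Apply
\eqref{eq:norming} to $X$ with $Q=I,-O$, and to $Y$ with $Q=I,O$. This gives
\[
\dn{(I+O^\top)X}\le4\sqrt d,\qquad \dn{(I-O^\top)Y}\le4\sqrt d .
\]
Left multiplication by $O$ shows that these bounds hold with $O$ in place of
$O^\top$. They therefore hold with $H=(O+O^\top)/2$ as well.

Let $P$ project onto the negative eigenspaces of $H$. By functional calculus,
$I-P=C_1(I+H)$ and $P=C_2(I-H)$ with $\pn{C_1},\pn{C_2}\le1$. Hence
$X-P\rho=(I-P)X-PY$ has nuclear norm at most $8\sqrt d$. The same argument for
$X^\top,Y^\top,O^\top$ produces the same $H$ and gives the second bound.
\end{proof}

\begin{lemma}[Compression to a normalized trace]\label{lem:compress}
Let $\rho\succeq0$ have trace one, and let
$\Pi_\theta=\mathbf 1_{(\theta,\infty)}(\rho)$. Draw $\theta>0$ with density
$\tr\Pi_\theta$. Write $\bar X=\Pi_\theta X\Pi_\theta$, regarded as an operator on
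the range of $\Pi_\theta$ with its normalized trace $\tau$. Then, for symmetric
$X$ and an orthogonal projection $P$,
\[
\E\,\tn{\bar X}^2\le\pn X\,\dn{X\rho},\qquad
\E\,\tau(\bar P-\bar P^2)\le\dn{[P,\rho]}^{1/2}.
\]
\end{lemma}

\begin{proof}
We have $\int_0^\infty\Pi_\theta\,d\theta=\rho$, so $\tr\Pi_\theta$ is a
probability density. The first claim follows from
$\E\tn{\bar X}^2\le\int\tr(X^2\Pi_\theta)\,d\theta=\tr(X^2\rho)$.

For the second, note that
$\tr(\bar P-\bar P^2)=\|(I-\Pi_\theta)P\Pi_\theta\|_F^2$. Work in an eigenbasis of
$\rho$, with eigenvalues $\mu_j$. Integrating in $\theta$ and applying
Cauchy--Schwarz gives
\[
\E\,\tau(\bar P-\bar P^2)=\frac12\sum_{j,l}|\mu_j-\mu_l|P_{jl}^2
\le\frac12\big\|[P,\rho^{1/2}]\big\|_F\big\|P\rho^{1/2}+\rho^{1/2}P\big\|_F
\le\big\|[P,\rho^{1/2}]\big\|_F .
\]
Powers--St{\o}rmer for $\rho$ and $(I-2P)\rho(I-2P)$ gives
$4\|[P,\rho^{1/2}]\|_F^2\le2\dn{[P,\rho]}$, which finishes the proof.
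\end{proof}

\begin{lemma}[Smooth convex envelope]\label{lem:envelope}
Let $(Q_y)$ be a nonempty family of convex $1$-smooth functions with a common
affine minorant. Let $f$ be the largest convex function below all of them. Then
$f$ is $1$-smooth. If an affine function $\Lambda$ lies below every $Q_y$ and
touches one of them at $p$, then $f(p)=\Lambda(p)$ and
$\nabla f(p)=\nabla\Lambda$.
\end{lemma}

\begin{proof}
The value $f(x)$ is the infimum of $\sum_j\theta_jQ_{y_j}(x_j)$ over finite convex
combinations $x=\sum_j\theta_jx_j$, and it is finite. Translating all the $x_j$ by
$\pm z$ gives
\[
f(x+z)+f(x-z)-2f(x)\le\pn z^2 .
\]
Mollification preserves this inequality and convexity. The Hessian $H$ of a
mollification therefore satisfies $0\le H(z,z)\le\pn z^2$. Cauchy--Schwarz then
gives $|H(z,z')|\le\pn z\pn{z'}$. So the mollifications are $1$-smooth, and so is
their locally uniform limit $f$. Finally, $\Lambda\le f\le Q_y$ for every $y$, so
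$f-\Lambda$ attains its minimum value $0$ at $p$.
\end{proof}

\section{Decidable geometries}\label{app:dec}

\begin{proof}[Proof of Proposition~\ref{prop:dec}]
For $L=0$ the gradients $A_i$ are constant. Write $Aw=\sum_iw_iA_i$. Then
$\mathcal M_t=Au_t$, where
\begin{equation}\label{eq:effective}
u_{-1}=0,\qquad u_t=(1-\alpha)u_{t-1}+\alpha w_t .
\end{equation}
The harm is the supremum of $\frac1T\sum_t\ip{A_1}{D_t}$ with $D_t=\lmo(Au_t)$.

In the Euclidean case, restrict to the span of the $A_i$ and $D_t$, which has
dimension at most $K+T$.

In the sign case, the worst selection takes $D_t=\sign(A_1)$ on the coordinates
where $Au_t$ vanishes. Group the coordinates by the signs of all the $A_i$ and
$Au_t$, and add the entries within each group. This preserves the norms of these
vectors and the harm, and it leaves at most $3^{K+T}$ coordinates. In both cases
the question is now a first-order sentence over the reals, and is decidable.

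For arbitrary norms, choose also a unit vector $D_T$ with $\ip{A_1}{D_T}=1$, and
put $g_s=(\ip{A_i}{D_s})_{i\le K}$. Then
\[
g_s\in[-1,1]^K,\qquad g_{T,1}=1,\qquad
|\ip{g_s}{u_t}|\le-\ip{g_t}{u_t}\qquad(s\le T,\ t<T).
\]
Conversely, every solution of these linear constraints is realized in the primal
space $\ell_1^{T+1}$, by $A_i=(g_{s,i})_{s\le T}$ and $D_t=e_t$. The harm is thus
the maximum of $\frac1T\sum_{t<T}g_{t,1}$ over this polytope.
\end{proof}

\section{Proofs for the score}\label{app:score}

Put $p_S=|S|/3$. The \emph{ideal value} of a summand of \eqref{eq:score} is
$\frac1q(2^{-q}-(1-p_S)^q)$ if $|S|\le2$, and $\frac1q$ if $|S|=3$. Over the seven
tests of an edge, these values add up to
\[
3\big(-\tfrac16+\tfrac16\big)+1=\Psi_1^\star
\qquad\text{and}\qquad
3\big(-\tfrac7{72}+\tfrac5{72}\big)+\tfrac12=\Psi_2^\star .
\]

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Take a coloring with small error. Identify $\mathbb C^n$ with $\R^{2n}$, and take
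the direct sum over the three cyclic shifts of the colors. The error is
unchanged, and the projections are now real with normalized trace $1/3$. Call the
new dimension $n$.

For $(I/n,P/n)$, the singleton and triple tests have their ideal values. For a
pair, let $X=P_{u,a}+P_{v,a}$. Then $\tau(X)=2/3$ and
\[
\omega:=\tau|X^2-X|=\tau|P_{u,a}P_{v,a}+P_{v,a}P_{u,a}|
\le2\,\tau(P_{u,a}P_{v,a})^{1/2}.
\]
For real $x$ we have $|1-2x|\ge1-4|x^2-x|$ and $|1-x|\le1-x+2|x^2-x|$. Hence
$N_S(1/2)\ge1/2-2\omega$ and $N_S(1)\le1/3+2\omega$. By Jensen's inequality,
$\Psi_q\ge\Psi_q^\star-O(\sqrt{\err(P)})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Multiplying all the matrices by one orthogonal matrix, we may assume that
$\rho\succeq0$.

\emph{Step 1: the deficit of a test.} Let $|S|\le2$, and abbreviate $N=N_S$ and
$p=p_S$. Since $\dn{Z_S}\le p$, the triangle inequality gives
\[
d_1:=N(1)-(1-p)\ge0,\qquad d_2:=p+N(1)-2N(1/2)\ge0 .
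\]
Put $d_S=d_1+d_2$. We have $N(1/2)=(1+d_1-d_2)/2$, and therefore
\[
N(1/2)-N(1)=\tfrac12-(1-p)-\tfrac12d_S .
\]
Since $0\le N(1/2)\le(1+d_1)/2$, we also have
$N(1/2)^2\le\frac14(1+d_1)^2-\frac14d_2$. Using $1-p\ge1/3$, we obtain
\[
N(1/2)^2-N(1)^2\le\tfrac14-(1-p)^2+d_1\big(\tfrac12-2(1-p)\big)-\tfrac14d_2
\le\tfrac14-(1-p)^2-\tfrac16d_S .
\]
For $|S|=3$, put $d_S=N(1)^2$. Since $N(0)\le1$ and $N(1)\le2$, the summand is at
most $\frac1q-\frac12d_S$.

Every summand thus falls short of its ideal value by at least $d_S/12$. For a
uniformly random edge $e=(u,v)$, it follows that
\begin{equation}\label{eq:deficit}
\E\sum_{S\in\mathcal T_e}d_S\le12\zeta .
\end{equation}

Call a nonnegative random variable \emph{small} if its mean is at most
$C\zeta^b$ for some absolute $C,b>0$. Constant multiples, sums of boundedly many
small variables, and square roots of small variables are small. Because $E$ is
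invariant under reversal, a quantity that is small at $u$ is also small at $v$.

\emph{Step 2: projections.} For $|S|\le2$, apply Lemma~\ref{lem:split} with
$X=Z_S$, $Y=\rho-Z_S$ and $d=d_S$. Its hypothesis holds because
$\dn X+\dn Y\le1+d_1$ and $\dn{Y-X}=1+d_1-d_2$. Fix a resulting projection
$P_{u,a}$ for each singleton and $Q_{uv,a}$ for each pair. By \eqref{eq:deficit}
and the triangle inequality, the following are small:
\[
\dn{[P_{u,a},\rho]},\qquad
\Big\|\Big(I-\sum_aP_{u,a}\Big)\rho\Big\|_*,\qquad
\dn{(Q_{uv,a}-P_{u,a}-P_{v,a})\rho}.
\]

\emph{Step 3: a normalized trace.} Draw $\theta$ as in Lemma~\ref{lem:compress},
independently of the edge. The compressions $\bar P$ and $\bar Q$ lie between $0$
and $I$. By that lemma, the following are small:
\[
\tau(\bar P_{u,a}-\bar P_{u,a}^2),\qquad
\Big\|I-\sum_a\bar P_{u,a}\Big\|_\tau,\qquad
\tn{\bar Q_{uv,a}-\bar P_{u,a}-\bar P_{v,a}} .
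\]
A product of two positive semidefinite matrices has nonnegative trace. Hence
\begin{align*}
\tau(\bar P_{u,a}\bar P_{v,a})&\le\tau(\bar P_{u,a}-\bar P_{u,a}^2)
+\tn{\bar Q_{uv,a}-\bar P_{u,a}-\bar P_{v,a}},\\
\tau(\bar P_{u,1}\bar P_{u,2})&\le\tau(\bar P_{u,1}-\bar P_{u,1}^2)
+\Big\|I-\sum_a\bar P_{u,a}\Big\|_\tau ,
\end{align*}
and both left-hand sides are small.

\emph{Step 4: rounding.} For symmetric $X$, the projection
$\pi(X)=\mathbf 1_{(1/2,\infty)}(X)$ is a nearest orthogonal projection to $X$ in
$\tn\cdot$. If $0\preceq X\preceq I$, then $\tn{\pi(X)-X}^2\le\tau(X-X^2)$.
Dropping the index $u$, define
\[
F_1=\pi(\bar P_1),\qquad X=(I-F_1)\bar P_2(I-F_1),\qquad
F_2=\pi(X),\qquad F_3=I-F_1-F_2 .
\]
Since $F_1F_2=0$, the $F_a$ are orthogonal projections summing to $I$. The
distance $\tn{F_1-\bar P_1}$ is small. Moreover,
\[
\tn{X-\bar P_2}^2\le4\tn{F_1\bar P_2}^2\le4\,\tau(F_1\bar P_2)
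\le4\,\tau(\bar P_1\bar P_2)+4\tn{F_1-\bar P_1},
\]
and $\tn{F_2-X}\le\tn{\pi(\bar P_2)-X}$. Thus $\tn{F_2-\bar P_2}$ is small, and
then so is $\tn{F_3-\bar P_3}$. Finally,
\[
\tau(F_{u,a}F_{v,a})\le\tau(\bar P_{u,a}\bar P_{v,a})
+\tn{F_{u,a}-\bar P_{u,a}}+\tn{F_{v,a}-\bar P_{v,a}}
\]
is small. For each $\theta$ the family $F$ is a quantum coloring, and we have shown
that $\E_\theta\err(F)\le C\zeta^b$. Some $\theta$ achieves this bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:read}]
We have $N_S\le2$ on $[0,1]$ and $|\mathcal L_q|\le5m|E|$, so $\pn W\le10$.

Fix a test $S$ and let $\varphi=N_S^q/q$, which is $3$-Lipschitz on $[0,2]$. For an
entry $(r,S)$ with direction $D$, and for any $r'$,
\[
N_S(r')\ge-\ip{r'\rho-Z_S}{D}\ge N_S(r)-\xi-(r'-r)\ip\rho D .
\]
Put $s_r=-N_S(r)^{q-1}\ip\rho D$. Convexity of $x\mapsto x^q/q$ gives
$\varphi(r')\ge\varphi(r)+s_r(r'-r)-2\xi$. Taking $r'=r\pm1/m$,
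\[
\varphi(r)-\varphi(r-\tfrac1m)-2\xi\le\frac{s_r}m
\le\varphi(r+\tfrac1m)-\varphi(r)+2\xi .
\]
Sum over the grid. Both sides telescope, so $-\frac1m\sum_rs_r$ differs from
$\varphi(r_S)-\varphi(1)$ by at most $6/m+2m\xi$.

An entry $(1,\emptyset)$ has $N_\emptyset(1)=1$ and $\ip\rho D\in[-1,-1+\xi]$.
These entries contribute $-(\Psi_q^\star-\delta/2)$ to $\ip\rho W$, up to an error
of at most $\xi$. With seven tests per edge, the total error is at most
$42/m+15m\xi=0.085\,\delta$.
\end{proof}

\section{Proofs for task schedules}\label{app:schedule}

\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
Set $c_1=\delta/20$, $L_0=\xi/12$ and $\alpha_0=\xi/(288m)$. Let $E$ be the edge
list of the machine. There are $K=k+1$ tasks: the primary task $1$, and one task
for each $i\in V\times[3]$.

\emph{Step 1: the schedule.} For an entry $(r,S)$ of $\mathcal L_1$, define the
target
\[
\bar w=\frac{re_1+\frac13\sum_{i\in S}e_i}{r+p_S}\in\Delta_K .
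\]
The schedule devotes a block of $B=\lceil24/(\alpha\xi)\rceil$ consecutive steps to
each entry, so $T=B|\mathcal L_1|$. In the general version, $w_t=\bar w$
throughout the block.

For the vertex version, note that $\bar w$ is the average of $3m(r+p_S)\le6m$
vertices, counted with repetition. The block cycles through these vertices. The
partial sums of $w_t-\bar w$ within the block then have $\ell_1$ norm at most
$12m$.

\emph{Step 2: the buffer follows the target.} Put $A_i=\nabla f_i(x_0)$ and
$\rho=A_1$, and put $Z_i=-A_i/3$ for the auxiliary tasks. By
Assumption~\ref{as:primary}, $(\rho,Z)$ is admissible. Also,
\[
(r+p_S)A\bar w=r\rho-Z_S .
\]
Every iterate is within distance $1$ of $x_0$. Hence
$\dn{\mathcal M_t-Au_t}\le L$, with $u_t$ as in \eqref{eq:effective}. If $t$ is the
$j$th step of its block, then
\[
u_t-\bar w=(1-\alpha)^j(u_{t-j}-\bar w)
+\sum_{s=t-j+1}^{t}\alpha(1-\alpha)^{t-s}(w_s-\bar w).
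\]
The sum vanishes in the general version. In the vertex version, summation by parts
bounds its $\ell_1$ norm by $24m\alpha\le\xi/12$. The block average of
$\dn{\mathcal M_t-A\bar w}$ is therefore at most
\[
L+\frac\xi{12}+\frac2{\alpha B}\le\frac\xi4 .
\]
For $D_t=\lmo(\mathcal M_t)$ we have
$\ip{A\bar w}{D_t}\le-\dn{A\bar w}+2\dn{\mathcal M_t-A\bar w}$. Let $D$ be the
average of $D_t$ over the block. Since $r+p_S\le2$,
\[
\pn D\le1,\qquad \ip{r\rho-Z_S}D\le-N_S(r)+\xi .
\]
So Lemma~\ref{lem:read} applies with $q=1$. Its vector $W$ satisfies
$x_T-x_0=W/\nu$, where $\nu=|\mathcal L_1|/(m|E|)\in[4,5]$.

\emph{Step 3: descent.} In any normed space where $E$ is frustrated,
\[
f_1(x_T)-f_1(x_0)\le\frac{\ip\rho W}\nu+\frac L2\le-0.08\,\delta+\frac{L_0}2\le-c_1 .
\]
For a non-halting machine this covers every width.

\emph{Step 4: harm.} For a halting machine, take $P$ from
Lemma~\ref{lem:complete} with $\zeta=\delta/10$. Let $x_0=0$ and $A_1=I/n$, and let
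$A_i=-3P_i/n$ for the auxiliary tasks. All these matrices have nuclear norm one.
Define
\[
f_i(x)=\phi(\ip{A_i}x),\qquad \phi(s)=s+\tfrac L2\min\{s+1,0\}^2 .
\]
These losses are convex and $L$-smooth, and they are bounded below if $L>0$. They
are linear on the unit ball, which contains the trajectory. Hence
$f_1(x_T)-f_1(x_0)=\ip\rho W/\nu\ge0.06\,\delta\ge c_1$.
\end{proof}

\section{Proofs for fixed-step methods}\label{app:fixed}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Replacing $f$ by $f/L$, we may assume that $L=1$. Let $h=h_E$ and
$c_2=\min\{\delta^2/1250,\ \kappa\gamma\delta/4\}$.

\emph{Step 1: one run.} Let $\sigma=\dn g$. If $\sigma=0$, the method does not
move. Otherwise put $\rho=g/\sigma$ and $Z_i=Y_i/\sigma$. Since
$\pn{y_i'-y_i}\le\ell\sigma$, smoothness gives $\dn{Z_i}\le1/3$. By homogeneity of
$\sd$,
\begin{equation}\label{eq:run}
x_T=x_0+\gamma\sigma\,W(\rho,Z),\qquad
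W(\rho,Z):=\frac1{m|E|}\sum_{(r,S)\in\mathcal L_2}\sd(r\rho-Z_S).
\end{equation}
This is the vector of Lemma~\ref{lem:read} for $q=2$. In any normed space where $E$
is frustrated, it follows that
\[
f(x_T)-f(x_0)\le\sigma^2\big(-0.4\,\delta\gamma+50\gamma^2\big)
=-\frac{\delta^2}{1250}\,\sigma^2 .
\]
This proves (i).

\emph{Step 2: the intended trajectory.} Suppose that the machine halts. Take $P$
from Lemma~\ref{lem:complete} with $\zeta=\delta/20$, and set
\begin{equation}\label{eq:target}
\rho=\frac In,\qquad Z_i=\frac{(1-\epsilon)P_i+\epsilon I/3}{n}.
\end{equation}
This pair is admissible, and $\dn{Z_i-P_i/n}\le\epsilon/2$. The sizes of the seven
tests of an edge add up to $12$, and $N_S\le2$ on $[0,1]$. Replacing $P/n$ by $Z$
therefore changes $\Psi_2$ by at most $24\epsilon=\delta/20$. By
Lemma~\ref{lem:read}, $W=W(\rho,Z)$ satisfies $\tau(W)=\ip\rho W\ge\delta/4$.
Define
\[
\lambda=1+\kappa\gamma\,\tau(W)\in[1+c_2,2],\qquad x_0=\frac W{\kappa\,\tau(W)} .
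\]
Then $\tau(x_0)=1/\kappa$, $\pn{x_0}\le R-1$, and $x_0+\gamma W=\lambda x_0$.

The \emph{centers} are the origin and the points
\[
y_{j,i}=\lambda^j(x_0+i\eta I),\qquad j\ge0,\quad 0\le i\le k .
\]
Call $j$ the level of $y_{j,i}$, and give the origin level $0$. We have
$\tau(y_{j,i})=\lambda^j(1/\kappa+i\eta)$ and $(k+1)\eta\le(\lambda-1)/\kappa$. The
traces therefore increase in the lexicographic order of $(j,i)$, and the gap
after $y_{j,i}$ is at least $\lambda^j\eta$. If $y\ne z$ are centers and $j$ is the
larger of their levels, then
\begin{equation}\label{eq:separation}
|\tau(z-y)|\ge\lambda^j\eta/2,\qquad \tn{z-y}\le2\lambda^jR .
\end{equation}

\emph{Step 3: local models.} Let $B_y=3P_i$ if $y=y_{j,i}$ with $i\ge1$, and let
$B_y=I$ at the other centers. Then $B_y\succeq0$, $\tau(B_y)=1$ and
$\tn{B_y}\le2$. Define the convex quadratics
\[
Q_y(x)=\frac\kappa2\tau(y)^2+\kappa\,\tau(y)\,\tau(x-y)
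+\frac{1-\epsilon}2\,\tau\big(B_y(x-y)\big)^2+\frac\epsilon2\tn{x-y}^2 .
\]
A displacement $X$ changes the gradient of $Q_y$ by
$(1-\epsilon)\tau(B_yX)B_y/n+\epsilon X/n$. This matrix has nuclear norm at most
$\pn X$, so $Q_y$ is $1$-smooth.

Put $\tilde B_y=(1-\epsilon)B_y+\epsilon I$. The tangent plane of $Q_y$ at $y+sI$ is
\begin{equation}\label{eq:tangent}
\Lambda_{y,s}(x)=\frac\kappa2\tau(y)^2+\kappa\,\tau(y)\,\tau(x-y)
+s\,\tau\big(\tilde B_y(x-y)\big)-\frac{s^2}2 .
\end{equation}

\emph{Step 4: the models are compatible.} Let $y$ have level $j$, and let
$0\le s\le\ell\lambda^j$. We claim that $\Lambda_{y,s}\le Q_z$ for every center
$z$. For $z=y$ this is convexity. Otherwise put $d=\tau(z-y)$. By
\eqref{eq:separation} and the choice of $\ell$,
\[
8s\tn{z-y}\le\kappa d^2 .
\]
Since $|d|\le\tn{z-y}$, this also gives $2s\le\kappa|d|$. With $X=x-z$,
\begin{align*}
Q_z(x)-\Lambda_{y,s}(x)
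&\ge\frac\kappa2d^2+\kappa d\,\tau(X)+\frac\epsilon2\tn X^2
-s\,\tau\big(\tilde B_y(X+z-y)\big)\\
&\ge\frac\kappa2d^2-\frac{(\kappa|d|+2s)^2}{2\epsilon}-2s\tn{z-y}\\
&\ge\frac\kappa2d^2-\frac{2\kappa^2}\epsilon d^2-\frac\kappa4d^2=0 .
\end{align*}
The second line minimizes over $\tn X$, and the final equality uses
$\kappa=\epsilon/8$.

\emph{Step 5: divergence.} Let $f$ be the convex envelope of the $Q_y$. By
Lemma~\ref{lem:envelope} and \eqref{eq:tangent}, $f$ is $1$-smooth. At each center
$y$ of level $j$ it satisfies
\[
f(y)=\frac\kappa2\tau(y)^2,\qquad
\nabla f(y+sI)=\frac{\kappa\,\tau(y)I+s\tilde B_y}{n}\qquad(0\le s\le\ell\lambda^j).
\]
In particular, the origin is a minimizer with value $0$.

Start a run at $y_{j,0}=\lambda^jx_0$. Then $g=\lambda^jI/n$, $\sigma=\lambda^j$
and $\sd(g)=-\lambda^jI$. The method visits $y_{j,i}$ and $y_{j,i}+\ell\lambda^jI$.
Hence $Y_i/\sigma=\tilde B_{y_{j,i}}/(3n)$, which is exactly the matrix $Z_i$ in
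\eqref{eq:target}. By \eqref{eq:run}, the run ends at
\[
\lambda^jx_0+\gamma\lambda^jW=\lambda^{j+1}x_0 .
\]
Induction on $j$, together with $f(\lambda^Jx_0)=\lambda^{2J}/(2\kappa)$, proves
(ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pep}]
Take $L=1$. For a non-halting machine, summing \eqref{eq:decrease} gives
$\mathcal W_{\rm grad}(h^J)\le1/(c_2J)$. The final loss is at most $f(x_0)$, and
$f(x_0)-f(x_\star)\le\frac12\pn{x_0-x_\star}^2$. Hence
$\mathcal W_{\rm val}(h^J)\le1/2$. Neither bound uses convexity.

For a halting machine, use the function constructed above. Every iterate of the run
started at $\lambda^jx_0$ stays within distance
$\lambda^j\max\{10\gamma,k\eta+\ell\}\le\lambda^j/2$ of that point. All gradients
along the trajectory therefore have norm at least $1/2$. Since
$f(x_0)=1/(2\kappa)$ and $\pn{x_0}\le R$,
\[
\mathcal W_{\rm grad}(h^J)\ge\frac\kappa2,\qquad
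\mathcal W_{\rm val}(h^J)\ge\frac{(1+c_2)^{2J}}{2\kappa R^2}.
\]
Choose $J$ large, depending only on $\varepsilon$ or $B$. A separating algorithm
applied to $h^J$ would then decide the halting problem.
\end{proof}

\section{Width and provability: proofs for Section~\ref{sec:width}}\label{app:width}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
(i) Frustration is a polynomial condition on the norms of finitely many, say $M$,
fixed rational combinations of $\rho$ and the $Z_i$. It is decidable at a given
width, because the nuclear norm is semialgebraic.

Frustration in all Euclidean spaces is decidable, since dimension $k+1$ suffices.
Frustration in all $\ell_\infty$ spaces is decidable too. Merging the coordinates
on which the $M$ combinations have the same signs preserves their $\ell_1$ norms,
so dimension $3^M$ suffices.

Let $T$ be the number of steps of $h_E$. Consider the machines whose edge list is
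frustrated in all Euclidean spaces, in all $\ell_\infty$ spaces, and at all widths
up to $n(T)$. This set is decidable and contains every non-halting machine. It must
therefore contain a halting machine. For that machine, Step~1 of the proof of
Theorem~\ref{thm:fixed} gives \eqref{eq:decrease} in all these spaces, while
Theorem~\ref{thm:fixed}(ii) gives divergence. For schedules, let $T$ be the length
of the schedule, and use Steps~3 and~4 of the proof of Theorem~\ref{thm:schedule}.

(ii) The machines with $h_E\in\mathcal C$ form a recursively enumerable set, which
contains no halting machine. The set of non-halting machines is not recursively
enumerable, so one of them has $h_E\notin\mathcal C$. By
Theorem~\ref{thm:fixed}(i), its method satisfies \eqref{eq:decrease} at every
width.

(iii) Consider the machines whose schedule has nonpositive harm in all norms for
$L=0$. This set is decidable by Proposition~\ref{prop:dec}. It contains no halting
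machine by Theorem~\ref{thm:schedule}(ii). It therefore omits a non-halting
machine, and Theorem~\ref{thm:schedule}(i) applies to the schedule of that machine.
\end{proof}

\end{document}
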